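# Subpolynomial Mixing of Metropolis Adjusted Langevin Schemes for Light Tailed Polynomial Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Langevin schemes of arbitrary order are constructed for densities on $\mathbb R^d$ whose potential is a polynomial of fixed degree, and are used as Metropolis–Hastings proposals. Assume that the Hessian is bounded below, and let $\kappa$ be the Poincaré constant in units where the Hessian has operator norm at most one in mean square. For every $\eta>0$ we obtain an exactly invariant chain which reaches total variation error $\varepsilon$ from an $M$-warm start in $d^{\eta}(\kappa\log(2M/\varepsilon))^{C}$ steps. Here $C$ depends on $\eta$ and the degree. Each step uses a bounded number of gradients and Hessians. No global Lipschitz bound, product structure or convexity is assumed.

For a convex quartic plus any number of convex ridge and radial terms, we then remove both the warm start and $\kappa$. A sample costs $d^{1/2+\eta}$ steps from scratch, and each further decorrelated draw costs $d^{\eta}$ steps, up to logarithms of the coefficients, the scale and the accuracy.

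KEY WORDS: Langevin algorithms; light tails; local linearisation; mixing times; Markov–Bernstein inequalities

AMS Subject Classifications: 60J22, 65C05, 60E15

## 1 Introduction

This paper concerns the cost of Langevin sampling for light tailed targets in high dimension. Roberts and Tweedie (1996) showed that for such targets the Euler scheme (ULA) is transient, and that its Metropolis version (MALA) is not geometrically ergodic. Casella, Roberts and Stramer (2011) repaired both defects in one dimension with partially implicit schemes. They proposed local linearisation for higher dimensions and left its analysis open. Dobson et al. (2026) have since proved geometric ergodicity of the adjusted implicit midpoint scheme for convex potentials with a radial leading term.

Geometric ergodicity does not say how many steps are needed. Our purpose is to show that for polynomial potentials, an exact algorithm can mix from a warm start in fewer steps than any power of the dimension.

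### 1.1 The problem

Let $\pi\propto e^{-U}$ on $\mathbb R^d$, $d\ge3$, where $U$ is a polynomial of degree at most $p$. We can evaluate $U$, $\nabla U$ and $\nabla^2U$, and we work in exact real arithmetic. We want a chain that leaves $\pi$ exactly invariant and whose steps cost, up to a constant, one local linearisation.

For product targets in stationarity, the number of steps scales as:

- $d^{1/3}$ for MALA (Roberts and Rosenthal, 1998) and for the implicit midpoint scheme (Dobson et al., 2026);
- $d^{1/4}$ for Hamiltonian Monte Carlo (Beskos et al., 2013);
- $d^{1/5}$ for the scheme of Durmus et al. (2017).

The idea that higher order lowers the exponent further goes back to Creutz and Gocksch (1989). Beyond products, $d^{1/4}$ has been proved under global bounds on second and third derivatives (Chen and Gatmiry, 2023; Zhang et al., 2026).

Smaller exponents are known for approximate samplers. Lee, Song and Vempala (2018) treat incoherent sums of ridge functions. OpenAI (2026) obtains $d^\eta$ gradient queries when $I\preceq\nabla^2U\preceq2I$, with unrestricted computation between queries. Guo et al. (2026) extend that construction under functional inequalities. These results concern bounded Hessians, which a polynomial of degree above two never has.

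Methods for arbitrary log-concave densities do apply to convex $U$. Those of Kook and Vempala (2024) use about $d^2$ function values per sample, after a more expensive rounding phase. See also Liu et al. (2026) on rounding.

### 1.2 The motivating example

The standard example $\pi(x)\propto\exp(-x^4)$ has the multivariate form
$$U(x)=\sum_{i=1}^n(\langle a_i,x\rangle-b_i)^4,$$
where the $a_i$ span $\mathbb R^d$ and are otherwise arbitrary. The Hessian is unbounded and may be singular at the mode. The covariance is unknown and can be arbitrarily ill conditioned. The coordinates are dependent.

Two facts make this target tractable nonetheless. After a linear change of variables, its Hessian is small at *typical* points. And once the typical Hessian is small, differentiation is a bounded operation on polynomials in $L^2(\pi)$. The second fact controls every term in the Taylor expansion of the dynamics, without any assumption on higher derivatives.

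### 1.3 Scope of the paper

The main result is Theorem 2, the mixing bound stated in the abstract. It holds for all polynomials with Hessian bounded below whose Gibbs measure has a Poincaré inequality. Theorem 4 and Corollary 1 turn it into a sampler that needs no warm start, mode or preconditioner. They require convexity, and Corollary 1 requires the class $\mathcal A_p$ of Section 5. We make no claim of geometric ergodicity.

Section 2 defines the algorithms. Section 3 proves the polynomial inequality and treats the unadjusted scheme. Section 4 treats the Metropolis adjusted scheme. Section 5 constructs the preconditioner and the warm start, and Section 6 concludes. One longer proof is given in the Appendix.

## 2 Taylor Langevin Algorithms

Write $z=(x,v)\in\mathbb R^{2d}$, and put
$$\mathcal H(z)=U(x)+\tfrac12|v|^2,\qquad \mu\propto e^{-\mathcal H},\qquad \mathcal L=v\cdot\nabla_x-\nabla U\cdot\nabla_v .$$
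The Hamiltonian flow $\Phi_t$ has generator $\mathcal L$ and preserves $\mathcal H$ and $\mu$. Its Taylor polynomial of order $s$ is
$$\Psi_t(z)=\sum_{k=0}^s\frac{t^k}{k!}\,\mathcal L^kz .$$
For $s=2$ and Gaussian $v$, the position component of $\Psi_t$ is the ULA step with $\delta=t^2$.

Fix $h\in(0,1]$ and set $\tau=h^{(s+1)/2}$ and $\sigma=\sqrt\tau$. Each step draws afresh, independently, $t$ uniform on $[-h,h]$ and standard normal vectors $v,\zeta\in\mathbb R^d$ and $\xi\in\mathbb R^{2d}$.

**UTLA** (Unadjusted Taylor Langevin Algorithm). Move from $x$ to the position component of $\Psi_t(x,v)$, and add $\sigma\zeta$.

**MATLA** (Metropolis Adjusted Taylor Langevin Algorithm). A step consists of two moves.

1. Let $k_t(z,\cdot)$ be the density of
$$z'=\Psi_t(z)+\tau\,\Gamma_t(z)^{1/2}\xi,\qquad \Gamma_t=I+D\Psi_t\,D\Psi_t^{\mathsf T}.$$
Move to the position component of $z'$ with probability
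$$\alpha=1\wedge\frac{e^{-\mathcal H(z')}\,k_{-t}(z',z)}{e^{-\mathcal H(z)}\,k_t(z,z')},$$
and otherwise stay at $x$.
2. Make one random walk Metropolis move with increment $\sigma\zeta$.

The first move is a Metropolis–Hastings move from $(z,t)$ to $(z',-t)$. Hence both moves preserve $\pi$. The matrix $\Gamma_t$ is the locally linearised covariance of a perturbation applied before and after $\Psi_t$. This choice makes the forward and backward densities agree, although $\Psi_t$ is neither reversible nor volume preserving.

**Remark 1.** The Taylor coefficients of the position satisfy
$$(k+1)(k+2)\,x_{k+2}=-[t^k]\,\nabla U\Big(\sum_{j\le k}x_jt^j\Big).$$
The right side is a coefficient of a polynomial of degree at most $k(p-1)$ in $t$, and can be found exactly by interpolation. So $\Psi_t$ costs $O(s^2p)$ gradients, and $D\Psi_t$ costs as many Hessians. A MATLA step also needs a bounded number of values of $U$, matrix products and factorisations.

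## 3 Mixing Properties of Unadjusted Schemes

### 3.1 Notation and basic definitions

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for $L^q$ norms. Throughout, $X\sim\pi$ and $L=\Delta-\nabla U\cdot\nabla$. A law $\nu$ is *$M$-warm* if $\nu\le M\pi$. We fix $\eta\in(0,1]$ and $s=\lceil64/\eta\rceil$. Constants $c,C$ depend only on $p$, $\eta$ and the degrees of the polynomials concerned.

**Condition $(\mathrm C_\kappa)$.** Here $\kappa\ge1$, and
$$\nabla^2U\succeq-I,\qquad \mathbb E\|\nabla^2U(X)\|^2\le1,\qquad \operatorname{Var}_\pi f\le\kappa\,\mathbb E|\nabla f(X)|^2\ \text{ for all } f .$$

If the Hessian is bounded below, the first two requirements can be met by rescaling $x$. The first implies that $\Phi_t$ exists for all times. The third gives finite moments of all orders, and the standard inequality
$$\|f-\mathbb Ef\|_q\le Cq\sqrt\kappa\,\|\nabla f\|_q,\qquad q\ge2. \tag{1}$$
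The Poincaré inequality and (1) hold for $\mu$ as well.

For a vector field $a$ put $\delta a=\langle\nabla\mathcal H,a\rangle-\operatorname{div}a$. Integration by parts gives
$$\mathbb E_\mu(\delta a)^2=\mathbb E_\mu\nabla^2\mathcal H[a,a]+\mathbb E_\mu\sum_{i,j}\partial_ia_j\,\partial_ja_i . \tag{2}$$
For the gradient of a function of $x$, this is Bochner's identity
$$\|Lg\|_2^2=\mathbb E\,\nabla^2U[\nabla g,\nabla g]+\mathbb E|\nabla^2g|^2 . \tag{3}$$
We also use that $\{Lg:g\in C_c^\infty\}$ is dense among mean zero functions in $L^2(\pi)$. This follows from essential self-adjointness of $L$ (Bakry et al., 2014, Section 3.2).

### 3.2 Convergence properties

The first lemma is a dimension-free Markov–Bernstein inequality. For Gaussian and product measures see Eskenazis and Ivanisvili (2020) and Kosov (2026).

**Lemma 1.** *Assume $(\mathrm C_\kappa)$. Let $f$ be a polynomial of degree at most $k$ on $\mathbb R^{2d}$, with values in any Euclidean space. Then under $\mu$, for $q\ge2$,*
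$$\|\nabla f\|_2+\|\mathcal Lf\|_2\le C\kappa^C\|f\|_2,\qquad \|f\|_q\le(C\kappa q)^C\|f\|_2 .$$

PROOF: We use induction on $k$, the case $k=0$ being trivial. For a polynomial field $a$ of degree below $k$, identity (2) and the induction hypothesis give
$$\|\delta a\|_2^2\le\sqrt2\,\|a\|_4^2+\|\nabla a\|_2^2\le C\kappa^C\|a\|_2^2 .$$
Let $f$ be scalar. Then
$$\|\nabla f\|_2^2=\mathbb E[f\,\delta\nabla f]\le C\kappa^C\|f\|_2\|\nabla f\|_2,$$
which bounds $\|\nabla f\|_2$. Next, $\mathcal Lf=\delta a$ for the divergence free field $a=(-\nabla_vf,\nabla_xf)$, which bounds $\|\mathcal Lf\|_2$. Summing over components covers vector valued $f$.

Finally, (1) applied to $|f|$ gives $\|f\|_q\le\|f\|_2+Cq\sqrt\kappa\,\|\nabla f\|_q$. The induction hypothesis applies to $\nabla f$. □

We compare both algorithms with an ideal kernel $K=K_1K_2$. The kernel $K_1$ moves $x$ to the position component of $\Phi_t(x,v)$, and $K_2$ is the random walk move of MATLA. The next argument adapts the hypocoercive method of Cao, Lu and Wang (2023) and Eberle and Lörler (2024).

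**Lemma 2.** *Under $(\mathrm C_\kappa)$, the norm of $K$ on mean zero functions in $L^2(\pi)$ is at most $1-\gamma$, where $\gamma=ch^2/\kappa$.*

PROOF: Since $K_2$ is a contraction, it suffices to treat $K_1$. Write the generator of the unitary group $f\mapsto f\circ\Phi_t$ on $L^2(\mu)$ as $i\mathcal S$. For functions of $x$,
$$\langle f,K_1f\rangle=\langle f,\operatorname{sinc}(h\mathcal S)f\rangle ,$$
and $K_1$ is self-adjoint. We have $\operatorname{sinc}u\ge-1/4$ and $1-\operatorname{sinc}u\ge cu^2/(1+u^2)$.

Let $g\in C_c^\infty(\mathbb R^d)$. Then $\mathcal L^2g=\nabla^2g[v,v]-\nabla U\cdot\nabla g$ has conditional mean $Lg$ given $x$. By the Poincaré inequality and (3),
$$\|\mathcal Lg\|_2^2\le\kappa\|Lg\|_2^2,\qquad \|\mathcal L^2g\|_2^2=\|Lg\|_2^2+2\,\mathbb E|\nabla^2g|^2\le5\kappa\|Lg\|_2^2 .$$
The Cauchy–Schwarz inequality now gives
$$\langle f,-Lg\rangle=\langle f,\mathcal S^2g\rangle\le\|\mathcal S(1+h^2\mathcal S^2)^{-1/2}f\|_2\,\sqrt{6\kappa}\,\|Lg\|_2 .$$
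For $f$ of mean zero, let $-Lg\to f$. This yields $\langle f,(I-K_1)f\rangle\ge ch^2\|f\|_2^2/\kappa$. □

From now on $z\sim\mu$ and $y=\Phi_t(z)$, so that $y\sim\mu$ too. We write $Z=O^*(m)$ if $\|Z\|_q\le(C\kappa q)^Cm$ for all $q\ge2$. By Hölder's inequality these bounds multiply, with no independence needed. They are preserved by conditional expectation.

We have $\|\mathcal Lz\|_2^2=d+\mathbb E\Delta U\le2d$. So Lemma 1 shows that, for each fixed $k\ge1$,
$$\mathcal L^kz,\quad\nabla^k\mathcal H,\quad\nabla^k\Psi_{\pm t}=O^*(\sqrt d). \tag{4}$$
Taylor's formula in time and the invariance of $\mu$ then give
$$\Psi_{\pm t}(z)-\Phi_{\pm t}(z)=O^*(\sqrt d\,\tau^2). \tag{5}$$
Now let $f$ be $U$, $\mathcal H$, $\Psi_{-t}$ or one of their derivatives. Let $e=O^*(m)$ with $m\le1$. The finite Taylor expansion of $f$ at $y$ shows that
$$f(y+e)-f(y)=O^*(\sqrt d\,m),\qquad \nabla^kf(y+e)=O^*(\sqrt d)\quad(k\ge1). \tag{6}$$

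The small Gaussian increment converts these pathwise bounds into total variation bounds. A related device appears in Chen et al. (2026).

**Lemma 3.** *Assume $(\mathrm C_\kappa)$ and $\tau\le d^{-6}$. Let $x'$ be a function of $(z,t,\xi)$ that differs from the position component of $y$ by $O^*(d\tau)$. Given $x$, the laws of $x'+\sigma\zeta$ and of the outcome of $K_2$ from $x'$ are both within $O^*(d\sigma)$ of $K(x,\cdot)$ in total variation.*

PROOF: By (6), the increment $\sigma\zeta$ changes $U$ by $O^*(d\sigma)$, whether it starts from $x'$ or from the position of $y$. This bounds both rejection probabilities. The two Gaussian proposals differ in total variation by $O^*(d\tau/\sigma)=O^*(d\sigma)$. Averaging over $(v,t,\xi)$ gives the claim. □

**Theorem 1.** *Let $U$ be a polynomial of degree at most $p$ satisfying $(\mathrm C_\kappa)$, and let $\varepsilon\in(0,1/2)$. For a suitable $h$, UTLA started from any $M$-warm law is within $\varepsilon$ of $\pi$ in total variation after some $n\le C\kappa^C(dM/\varepsilon)^\eta$ steps. Each step uses a bounded number of gradients.*

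PROOF: Take $h=(\varepsilon/dM)^{\eta/3}(C_1\kappa)^{-C_1}$ with $C_1$ large, and $n=\lceil\gamma^{-1}\log(2M/\varepsilon)\rceil$. By Lemma 2, the ideal chain is within $\varepsilon/2$ of $\pi$ after $n$ steps, and it stays $M$-warm.

By (5) and Lemma 3, replacing its steps one at a time costs at most $nMC\kappa^Cd\sigma$ in total variation. Since $\sigma\le h^{16/\eta}$, this is at most $\varepsilon/2$. □

## 4 Metropolis Adjusted Taylor Langevin Algorithms

### 4.1 Introduction

The Metropolis step removes the bias of UTLA, and it makes the dependence on $M/\varepsilon$ polylogarithmic. To prove this we need rejections to be rare. That requires control of the derivatives of the numerical error, and not only of the error itself.

Here the polynomial structure is used a second time. The failure of $\Psi_t$ to be reversible is itself a polynomial. By Lemma 1, a polynomial that is small has small derivatives.

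### 4.2 Convergence properties

**Lemma 4.** *Assume $(\mathrm C_\kappa)$ and $\tau\le d^{-6}$. Then $z'-y=O^*(d\tau)$ and $1-\alpha=O^*(d^3\tau)$.*

PROOF: Put $J=D\Psi_t(z)$, $J'=D\Psi_{-t}(z')$ and $r=z'-\Psi_t(z)$. By (4), $r=O^*(d\tau)$. The first claim now follows from (5). Since $\mathcal H(y)=\mathcal H(z)$, (6) gives
$$\mathcal H(z')-\mathcal H(z)=O^*(d^{3/2}\tau). \tag{7}$$

*Reversibility.* For fixed $t$, the map $\Theta(z)=\Psi_{-t}(\Psi_t(z))-z$ is a polynomial of bounded degree. Since $z=\Phi_{-t}(y)$, estimates (5) and (6) give $\Theta=O^*(d\tau^2)$. Lemma 1 then gives
$$D\Theta=D\Psi_{-t}(\Psi_t(z))\,J-I=O^*(d\tau^2).$$
By (6), $J'-D\Psi_{-t}(\Psi_t(z))=O^*(d^{3/2}\tau)$. Hence
$$J'J-I=O^*(d^2\tau). \tag{8}$$
Expanding $z=\Psi_{-t}(z'-r)-\Theta(z)$ about $z'$, we also obtain
$$z-\Psi_{-t}(z')=-J'r+O^*(d^{5/2}\tau^2). \tag{9}$$

*Volume.* Let $\Omega$ be the standard symplectic matrix. The entries of $J\Omega J^{\mathsf T}$ are the Poisson brackets $\{\Psi_t^i,\Psi_t^j\}$. The operator $\mathcal L$ is a derivation of the bracket. So for $1\le k\le s$, the coefficient of $t^k$ in these entries is $\mathcal L^k\{z^i,z^j\}/k!=0$.

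The remaining coefficients of $J\Omega J^{\mathsf T}-\Omega$ are $O^*(d)$, by (4) and Lemma 1. Therefore
$$J\Omega J^{\mathsf T}-\Omega=O^*(d\tau^2). \tag{10}$$

*The ratio of densities.* Put $\Gamma=I+JJ^{\mathsf T}$, $\Gamma'=I+J'J'^{\mathsf T}$ and $F=\Gamma'^{-1/2}J'\Gamma^{1/2}$. Since $\Gamma'\succeq I$, (8) gives
$$FF^{\mathsf T}-I=\Gamma'^{-1/2}\big((J'J)(J'J)^{\mathsf T}-I\big)\Gamma'^{-1/2}=O^*(d^2\tau). \tag{11}$$
By (9), the standardised backward residual is
$$\tau^{-1}\Gamma'^{-1/2}\big(z-\Psi_{-t}(z')\big)=-F\xi+O^*(d^{5/2}\tau).$$
Its squared norm is therefore $|\xi|^2+O^*(d^3\tau)$.

Consider the event that the left sides of (8), (10) and (11) all have norm at most $1/2$. On this event,
$$\frac{\det\Gamma}{\det\Gamma'}=\frac{\det(FF^{\mathsf T})\,\det(\Omega^{-1}J\Omega J^{\mathsf T})}{\det(J'J)^2}.$$
We have $|\log\det(I+E)|\le2\sqrt{2d}\,|E|$ for $|E|\le1/2$. So the logarithm of this ratio is $O^*(d^{5/2}\tau)$. Together with (7), this bounds $1-\alpha$ on the event. Off the event, $1-\alpha\le1$ is at most twice the sum of the three norms. □

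**Theorem 2.** *Let $U$ be a polynomial of degree at most $p$ satisfying $(\mathrm C_\kappa)$. Let $M\ge1$ and $\varepsilon\in(0,1/2)$. There is a step size $h$ such that the MATLA kernel $P$ leaves $\pi$ invariant and satisfies, for all*
$$n\ge d^{\eta}\big(C\kappa\log(2M/\varepsilon)\big)^C:$$

*(a) $\nu P^n$ is within $\varepsilon$ of $\pi$ in total variation, for every $M$-warm $\nu$;*

*(b) in stationarity, $|\operatorname{Cov}(f(X_0),g(X_n))|\le2\varepsilon$ whenever $|f|,|g|\le1$.*

PROOF: Put $q=\log(64M/\varepsilon^2)$ and $h=d^{-\eta/2}(C_1\kappa q)^{-C_1}$, with $C_1$ large. Then $\tau\le d^{-6}$.

Let $D(x)$ be the total variation distance between $P(x,\cdot)$ and $K(x,\cdot)$. Lemmas 3 and 4 give $D=O^*(d\sigma)$. Since $\sigma\le h^{16/\eta}$ and $\gamma=ch^2/\kappa$, our choice of $h$ gives $\|D\|_q\le\gamma^3/(16e)$. By Markov's inequality,
$$b:=\pi\big(D>\gamma^2/16\big)\le(\gamma/e)^q\le\gamma^2e^{-q}.$$

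Let $f$ have mean zero and $|f|\le1$. The Cauchy–Schwarz inequality gives
$$|(P-K)f|^2\le2D\cdot(P+K)(f^2).$$
Both kernels preserve $\pi$. Splitting according to whether $D\le\gamma^2/16$, we obtain
$$\|(P-K)f\|_2\le\tfrac\gamma2\|f\|_2+2\sqrt b .$$
With Lemma 2, this gives $\|Pf\|_2\le(1-\gamma/2)\|f\|_2+2\sqrt b$. The function $Pf$ again has mean zero and is bounded by one, so we may iterate. For $n\ge q/\gamma$,
$$\|P^nf\|_2\le e^{-\gamma n/2}+4e^{-q/2}\le\varepsilon/\sqrt M .$$
Part (a) follows from $|\nu P^nf|\le\sqrt M\,\|P^nf\|_2$, applied to centred indicators. Part (b) follows by taking $f=(g-\mathbb Eg)/2$. □

**Remark 2.** Consider the double well lattice model
$$U=\sum_{i\sim j}(x_i-x_j)^2+\sum_i(ax_i^4-bx_i^2)$$
on graphs with $d$ vertices and bounded degree, where $a>0$ and $b$ are fixed. Suppose that its Poincaré constant is bounded; see Bauerschmidt and Dagallier (2024) for the high temperature phase. We have $\|\nabla^2U\|\le C(1+\max_ix_i^2)$, and the $X_i$ are centred. By (1), $(\mathrm C_\kappa)$ holds after rescaling with $\kappa=O(\log^2d)$. So Theorem 2 gives warm start mixing in $d^{o(1)}$ steps for this non-convex model.

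## 5 Extensions to Targets of Unknown Conditioning

### 5.1 A class of targets that are never stiff

Let $U$ now be convex, and let $\Sigma$ be the covariance of $\pi$. Define the *stiffness*
$$\Lambda(U)=\Big(\mathbb E\,\|\Sigma^{1/2}\nabla^2U(X)\Sigma^{1/2}\|^2\Big)^{1/2}.$$
It is invariant under affine changes of variable. The Cramér–Rao inequality $\mathbb E\nabla^2U\succeq\Sigma^{-1}$ shows that $\Lambda\ge1$.

We use three facts about a log-concave random vector $X$ in $\mathbb R^d$.

**(F1)** (Carbery and Wright, 2001.) If $f$ is a polynomial of degree at most $k$ with values in a normed space, then $\|f(X)\|_q\le(Cq)^k\|f(X)\|_1$ for $q\ge1$. For real $f\ne0$, we also have $\mathbb P(|f(X)|\le\theta\|f(X)\|_1)\le C_k\theta^{1/k}$.

**(F2)** (Klartag, 2023.) The Poincaré constant of $X$ is at most $C\log d\cdot\|\operatorname{Cov}X\|$.

**(F3)** (Fradelizi et al., 2016.) If $X$ has density proportional to $e^{-V}$, then $\mathbb EV(X)-\min V\le d$ and $\operatorname{Var}V(X)\le d$. This holds in every dimension $d\ge1$.

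For $p\ge4$, let $\mathcal A_p$ be the class of potentials $U=U_0+U_1$, with $e^{-U}$ integrable, such that:

- $U_0$ is any convex polynomial of degree at most four;
- $U_1$ is any finite sum of ridge terms $\varphi(\langle a,x\rangle)$ and radial terms $|Ex-b|^{2k}$. Here $\varphi$ is a convex polynomial of degree at most $p$, $E$ is a matrix, and $2k\le p$.

The class is closed under affine changes of variable, positive scaling and addition of convex quadratics.

**Theorem 3.** *For $U\in\mathcal A_p$,*
$$\Lambda(U)\le\exp\big(C\sqrt{\log d\,\log\log d}\big).$$
*If $U_0$ is quadratic, then $\Lambda(U)\le C(\log d)^C$.*

PROOF: In the Appendix.

### 5.2 Using the averaged local linearisation

Local linearisation inverts a Hessian at the current point. We instead precondition with an average of Hessians at independent points. Estimating $\Sigma$ would take at least $d$ points, whereas this average needs only about $\Lambda^2\log d$.

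We combine it with annealing, in the manner of Lovász and Vempala (2006). Two groups of points update each other, as in Foreman-Mackey et al. (2013).

**Theorem 4.** *Let $U$ be a convex polynomial of degree at most $p$. Suppose we are given $B\ge2$ and $\Lambda$ such that:*

- *the coefficients of $U$ are at most $B$ in absolute value;*
- *$U(x)\ge U(0)+1$ for $|x|\ge B$;*
- *$\Lambda$ bounds the stiffness of $\beta U+\lambda|x|^2$ for all $\beta,\lambda\ge0$ not both zero.*

*For $\varepsilon\in(0,1/2)$, there is an algorithm that uses at most*
$$d^{1/2+\eta}\big(C\Lambda\log(B/\varepsilon)\big)^C$$
*evaluations of $U,\nabla U,\nabla^2U$ and matrix operations, and returns a pair $(X,A)$. This pair is within $\varepsilon$ in total variation of a pair with the following properties. The point $X$ has law $\pi$ and is independent of the matrix $A$. In the coordinates $A^{1/2}x$, condition $(\mathrm C_\kappa)$ holds with $\kappa\le(C\Lambda\log(Bd/\varepsilon))^C$.*

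PROOF: We may assume $U(0)=0$.

*The path.* Minimisers of $U$ have norm at most $B$, and $U(x)\ge|x|/B$ for $|x|\ge B$. By (F3) and (F1), $\mathbb E_\pi|X|^2\le C(Bd)^2$. Put $\rho=C_0Bd$ with $C_0$ large, and
$$V_\beta=\beta U+|x|^2/(2\rho^2),\qquad 0\le\beta\le1.$$
The minimiser of $V_\beta$ has norm at most $B$. Under $e^{-V_\beta}$, strong convexity gives $\mathbb E|X|^2\le4d\rho^2$, and then $\operatorname{Var}(|X|^2/2\rho^2)\le4d$. By (F3), $\operatorname{Var}(\beta U)\le9d$. By (F1), we also have $\operatorname{Var}U\le(Bd)^C$.

Set $\beta_0=0$, $\beta_1=c(Bd)^{-C}$ and $\beta_{j+1}=\min\{1,\beta_j(1+c/\sqrt d)\}$. After reaching $\beta=1$, take one more step, from $V_1$ to $U$. This gives measures $\pi_0,\dots,\pi_m=\pi$, with $\pi_0$ Gaussian and $m\le C\sqrt d\log(Bd)$.

Let $g_j$ be the difference of consecutive potentials. If $c$ is small and $C_0$ is large, then $\operatorname{Var}g_j\le1/4$ under every measure on the segment between the two potentials. For the last step this follows from (F1), because adding a multiple of $|x|^2$ to the potential decreases $\mathbb E|X|^2$.

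*Consecutive measures.* Taylor's formula for the logarithm of the normalising constant gives
$$\log\frac{d\pi_j}{d\pi_{j+1}}=g_j-\mathbb E_{\pi_j}g_j+\mathrm{KL}(\pi_j\,|\,\pi_{j+1}),\qquad \mathrm{KL}(\pi_j\,|\,\pi_{j+1})\le1/8 .$$
Let $q\ge2$. By (F1), $\pi_j$ is within $e^{-q}$ of a law that is $M$-warm for $\pi_{j+1}$, with $\log M\le(Cq)^p$.

By Pinsker's inequality, the two measures are within $1/4$ in total variation. The small ball bound in (F1) then shows that each function $(\langle u,x\rangle-a)^2$ has comparable expectations under them. Minimising over $a$ gives
$$c\,\Sigma_j\preceq\Sigma_{j+1}\preceq C\,\Sigma_j . \tag{12}$$

*The preconditioner.* Take $N=\lceil8\Lambda^2(q+\log d)\rceil$ independent points from $\pi_i$. Let $\widehat H$ be the average of the Hessians of its potential at these points.

In isotropic coordinates for $\pi_i$, a single Hessian satisfies $H\succeq0$, $\mathbb EH\succeq I$ and $\mathbb EH^2\preceq\Lambda^2I$. For $\theta=1/(2\Lambda^2)$,
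$$\mathbb Ee^{-\theta H}\preceq(1-\theta+\theta^2\Lambda^2/2)I\preceq e^{-3\theta/4}I .$$
The matrix Laplace transform bound of Ahlswede and Winter (2002) gives
$$\mathbb P\big(\lambda_{\min}(\widehat H)\le1/2\big)\le d\,e^{\theta N/2}e^{-3\theta N/4}\le e^{-q}.$$
By (F1), $\|\widehat H\|\le\Lambda(Cq)^p$ except with probability $e^{-q}$.

Put $A=C\Lambda\widehat H$. For $i\in\{j,j+1\}$, outside these two events, (12) gives
$$\Lambda\,\Sigma_{j+1}^{-1}\preceq A\preceq\Lambda^2(Cq)^p\,\Sigma_{j+1}^{-1}.$$
By (F2), $\pi_{j+1}$ then satisfies $(\mathrm C_\kappa)$ in the coordinates $A^{1/2}x$, with $\kappa=\Lambda^2(Cq)^p\log d$.

*The algorithm.* Keep two groups of $N$ points, initially independent draws from $\pi_0$. At stage $j$:

1. Compute $A$ from the second group. Run MATLA for $\pi_{j+1}$ from each point of the first group.
2. Compute $A$ from the updated first group, and update the second group in the same way.

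Each run has the length given by Theorem 2 for accuracy $e^{-q}$.

Suppose the points have law $\pi_j^{\otimes2N}$ at the start of the stage. Conditionally on the second group, the updated first group is within $2Ne^{-q}$ of $\pi_{j+1}^{\otimes N}$, provided $A$ is good. This limit does not depend on the second group. The same argument therefore applies to the second update. So the stage ends within $CNe^{-q}$ of $\pi_{j+1}^{\otimes2N}$.

These errors add over the stages, and $q=C\log(m\Lambda d/\varepsilon)$ makes their sum at most $\varepsilon/2$. At the end, take $A$ from one group and $X$ from the other. The total number of steps is $2mNd^\eta(C\kappa q)^C$. Running the argument with $\eta/2$ in place of $\eta$ absorbs the powers of $\log d$. □

**Corollary 1.** *Let $U\in\mathcal A_p$, and let $B$ satisfy the first two conditions of Theorem 4. A sample within $\varepsilon$ of $\pi$ in total variation can be produced with*
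$$d^{1/2+\eta}\big(C\log(B/\varepsilon)\big)^C$$
*evaluations of $U,\nabla U,\nabla^2U$ and matrix operations. On continuing with preconditioned MATLA, the run is within $\varepsilon$ of a stationary one. In the stationary run, draws that are $d^{\eta}(C\log(B/\varepsilon))^C$ steps apart are decorrelated as in Theorem 2(b).*

PROOF: By Theorem 3, every fixed power of $\Lambda$ is $O(d^{\eta/2})$. Apply Theorems 4 and 2 with a smaller value of $\eta$. □

## 6 Conclusion

For polynomial potentials with Hessian bounded below, the Metropolis correction need not cost any fixed power of the dimension. From a warm start, the cost is governed by the typical Hessian and the Poincaré constant. On $\mathcal A_p$ both can be controlled, whatever the coefficients, by averaging $d^{o(1)}$ Hessians.

Our constants grow quickly with $1/\eta$, so the schemes are not offered as practical ones. Theorem 3 is proved here only for $\mathcal A_p$. For other convex polynomials, Theorem 4 needs a stiffness bound as input. We also leave open whether the factor $d^{1/2}$ due to annealing can be removed.

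## Appendix: proof of Theorem 3

### Preliminaries

By affine invariance we may assume that $X$ is centred with identity covariance. We write $a\lesssim b$ for $a\le C(\log d)^Cb$. By (F2), the Poincaré constant $\kappa$ of $X$ satisfies $1\le\kappa\lesssim1$. Let $G$ be a standard Gaussian vector, and put $H_i=\nabla^2U_i$.

We use the matrix Poincaré inequality of Huang and Tropp (2021, Section 7), in operator norm form. Let $F$ be a polynomial whose values are matrices with at most $d^2$ rows and columns, and let $q_0=2\lceil\log d\rceil+2$. For any isotropic log-concave vector,
$$\big\|\,\|F-\mathbb EF\|\,\big\|_{q_0}\lesssim\Big\|\,\Big\|\sum_i\partial_iF\,\partial_iF^{\mathsf T}\Big\|^{1/2}+\Big\|\sum_i\partial_iF^{\mathsf T}\partial_iF\Big\|^{1/2}\Big\|_{q_0}. \tag{13}$$
We also note that
$$-Y\preceq Z\preceq Y\quad\Longrightarrow\quad|Z|\le|Y| , \tag{14}$$
as is seen by diagonalising $Z$.

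### The ridge and radial terms

We show that $\mathbb E\|H_1(X)\|^2\lesssim1$. The use of a small ball bound to replace uniform convexity is related to Magazinov and Peled (2022).

Differentiating each term gives $W\preceq H_1\preceq pW$, where $W(x)=\sum_iw_i(x)Y_i$. Here the $Y_i$ are fixed positive semidefinite matrices, and the $w_i$ are non-negative polynomials of degree at most $p-2$. By Carathéodory's theorem we may assume there are at most $(d+1)^p$ terms. Normalise so that $\mathbb Ew_i=1$. Let $\lambda$ be the largest eigenvalue of $\sum_iY_i$, with unit eigenvector $u$.

Choose $f\in C_c^\infty$ with $-Lf\to\langle u,x\rangle$ in $L^2(\pi)$. Then $\|Lf\|_2\to1$ and $\mathbb E\nabla f=-\mathbb E[X\,Lf]\to u$.

By (F1), there is a $\theta\gtrsim1$ such that $\mathbb P(w_i<\theta)\le1/(8\kappa)$ for every $i$. Put $g_i=Y_i^{1/2}\nabla f$. Splitting $\mathbb Eg_i$ according to whether $w_i\ge\theta$, we obtain
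$$|\mathbb Eg_i|^2\le\frac2\theta\,\mathbb E\,w_i|g_i|^2+\frac1{4\kappa}\big(|\mathbb Eg_i|^2+\mathbb E|g_i-\mathbb Eg_i|^2\big).$$
By (3) and the Poincaré inequality,
$$\sum_i\mathbb E\,w_i|g_i|^2\le\|Lf\|_2^2,\qquad \sum_i\mathbb E|g_i-\mathbb Eg_i|^2\le\kappa\lambda\|Lf\|_2^2 .$$
Summing over $i$ and passing to the limit gives $\lambda\le2/\theta+\lambda/2$. Hence $\lambda\lesssim1$. Finally $\|H_1\|\le p\lambda\max_iw_i$, and (F1) gives $\mathbb E\max_iw_i^2\lesssim1$.

### The fourth derivative

Write
$$H_0(x)=H_0(0)+T[x]+\tfrac12Q[x,x],$$
where $T$ and $Q$ are symmetric tensors. The form $N(z)=Q[z,z,z,z]$ is convex, since it is the limit of $24\,U_0(tz)/t^4$. Hence $Q[z,z]\succeq0$.

We have $N(z+w)+N(z-w)=2N(z)+12Q[z,z,w,w]+2N(w)$ and $N(z\pm w)\le8(N(z)+N(w))$. Replacing $(z,w)$ by $(tz,w/t)$ and optimising in $t$ gives
$$Q[z,z,w,w]\le C\sqrt{N(z)N(w)}. \tag{15}$$

**Lemma 5.** *For every matrix $Y$, $|Q[Y]|\le C\log d\cdot|Y|$.*

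PROOF: We may assume $Y\succeq0$. Put $Z=Q[Y]\succeq0$ and $m=\langle Z,Y\rangle$. Average (15) over $w\sim\mathcal N(0,Y)$, for which $\mathbb EN(w)=3m$. This gives $Z[z,z]^2\le Cm\,N(z)$. If $m=0$ then $Z=0$. Otherwise
$$U(x)+U(x')-2U\Big(\frac{x+x'}2\Big)\ge\frac{N(x-x')}{192}\ge\frac cm\,Z[x-x',x-x']^2 .$$

Let $z_1\ge z_2\ge\cdots$ be the eigenvalues of $Z$. Let $e^{-V}$ be the marginal density of $X$ on the span of the first $k$ eigenvectors. As in Bobkov and Ledoux (2000), the Prékopa–Leindler inequality passes uniform convexity to the marginal:
$$V(w)+V(w')-2V\Big(\frac{w+w'}2\Big)\ge\frac{c\,z_k^2}{m}\,|w-w'|^4 .$$
Average over independent $w,w'$ drawn from this marginal. The left side is at most $2k$ by (F3), while $\mathbb E|w-w'|^4\ge4k^2$. So $z_k^2\le Cm/k$. Summing over $k$,
$$|Z|^2\le Cm\log d\le C\log d\cdot|Z|\,|Y| . \qquad\square$$

The next proof iterates (13), in the manner of the iterated Khintchine inequalities of Haagerup and Pisier (1993).

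**Lemma 6.** *Let $V$ be a convex polynomial of degree at most four whose fourth derivative satisfies the bound of Lemma 5. Put $W=I+\mathbb E\nabla^2V(G)$. For every isotropic log-concave $X'$,*
$$\nabla^2V(X')\preceq\chi\,W,$$
*where $\chi$ is a random variable with $\|\chi\|_2\lesssim1$.*

PROOF: Write
$$F(x)=W^{-1/2}\nabla^2V(x)W^{-1/2}=F_0+\sum_ix_iF_i+\tfrac12\sum_{i,j}x_ix_jF_{ij}.$$
Then $\mathbb EF(X')=\mathbb EF(G)\preceq I$. Put
$$\varsigma^2=\big\|\mathbb E(F(G)-\mathbb EF(G))^2\big\|=\Big\|\sum_iF_i^2+\tfrac12\sum_{i,j}F_{ij}^2\Big\| .$$

Apply (13) to $F$. The right side involves the norm of the block column $(\partial_iF)_i$. This column is affine in $x$, and its mean has norm at most $\varsigma$.

Apply (13) to the column. Of the two resulting terms, one is at most $\sqrt2\,\varsigma$. The other is the norm of the block matrix $(F_{ij})_{i,j}$. It is $\lesssim1$, by the hypothesis on $V$ and because $W\succeq I$. Therefore $\big\|\,\|F(X')\|\,\big\|_2\lesssim1+\varsigma$.

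Now take $X'=G$. Since $F\succeq0$, for any unit vector $u$ we have by (F1)
$$\mathbb E|Fu|^2\le\mathbb E\big[\|F\|\,F[u,u]\big]\lesssim1+\varsigma .$$
So $\varsigma^2\lesssim1+\varsigma$, and hence $\varsigma\lesssim1$. □

### The recursion over ranks

Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $A_0=\mathbb EH_0(X)=\mathbb EH_0(G)$, with eigenvectors $e_i$. Put $a_{d+1}=0$. By Lemma 6 and the bound on $H_1$, we have $\Lambda(U)\lesssim1+a_1$. It remains to bound $a_1$.

Integration by parts gives $\operatorname{Var}(\partial_iU)=\mathbb E\,\partial_i^2U\lesssim a_i+1$. The Poincaré inequality gives $\operatorname{Var}(\partial_iU_1)\lesssim1$. Hence $\operatorname{Var}(\partial_iU_0)\lesssim a_i+1$.

On the other hand, the linear function $a_i\langle e_i,X\rangle$ has variance $a_i^2$. It differs from $\partial_iU_0$ by a function whose gradient is $(H_0-A_0)e_i$, and this gradient has mean zero. Two applications of the Poincaré inequality give
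$$a_i^2\lesssim a_i+1+|T[e_i]|^2+|Q[e_i]|^2 . \tag{16}$$
If $U_0$ is quadratic, this already gives $a_1\lesssim1$.

In general, put $f_k^2=k^{-1}\sum_{i\le k}a_i^2$, and fix $k\le n\le d$. Let $S$ be the span of $e_1,\dots,e_n$, and let $\Pi$ be the projection onto $S^\perp$. We split the entries of $T[e_i]$ and $Q[e_i]$, for $i\le k$, into two kinds.

*Entries with an index outside $S$.* By symmetry of the tensors, their sum of squares is at most $C\,\mathbb E|\Pi H_0(G)e_i|^2$. Since $H_0\succeq0$,
$$|\Pi H_0e_i|^2\le H_0[e_i,e_i]\,\|\Pi H_0\Pi\| .$$
By Lemma 6 and (F1), the expectation is $\lesssim a_i(1+a_{n+1})$.

*Entries with all indices in $S$.* Let $T_S,Q_S$ be the restrictions of the tensors to $S$, and let $G_S=(I-\Pi)G$. Apply Lemma 6 to $V(x)=N((I-\Pi)x)/12$. With (14) and Lemma 5, this gives
$$|Q_S|^2\le\mathbb E\,|Q_S[G_S,G_S]|^2\lesssim n .$$

Next, $H_0(\pm\theta G_S)\succeq0$ and $H_0(0)\preceq A_0$. So on $S$, for every $\theta>0$,
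$$\pm T_S[G_S]\preceq\theta^{-1}A_0+\tfrac\theta2\,Q_S[G_S,G_S].$$
By (14), $|T_S|^2\lesssim n(f_n^2/\theta^2+\theta^2)$. Taking $\theta^2=1+f_n$ gives $|T_S|^2\lesssim n(1+f_n)$.

Now average (16) over $i\le k$, and use $f_n\le f_k$. We obtain $f_k^2\lesssim(1+f_k)(a_{n+1}+n/k)$, and therefore
$$f_k\lesssim a_{n+1}+n/k .$$

Fix an integer $r\ge2$ and take $n=\min(rk,d)$. We have $a_{n+1}\le f_n$, and $a_{d+1}=0$. Starting from $k=1$, the recursion ends after at most $j=\lceil\log d/\log r\rceil$ steps, and gives
$$a_1=f_1\le jr\,\big(C(\log d)^C\big)^{j}.$$
The choice $r=\lceil\exp\sqrt{\log d\,\log\log d}\,\rceil$ completes the proof. □
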